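# A SHORT PROOF OF CONSISTENCY FOR THE DETERMINATION-BASED CORRELATION COEFFICIENT WITH BINWISE CONSISTENT FITS

Claude

*Autonomous unpublished manuscript*

The determination-based correlation coefficient (DBCC) of Holdovanskyi and Alieksieiev is estimated by averaging variational mixture fits over quantile bins. Their main theorem derives consistency of this estimator from the assumed consistency of the fit in a single bin. We give a short proof that follows the bin of one observation and needs no uniform bound over bins. It applies to every response with finite positive variance and to every bin schedule with $K_N\to\infty$ and $K_N/N\to0$. As in the original proof, the single-bin assumption is applied to the estimator's own shrinking bins. We impose it separately at each quantile level. An example shows that consistency on intervals that do not change with the sample size would not suffice by itself.

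*Key words and phrases:* dependence measure, correlation ratio, Bayesian mixture model, quantile binning, consistency, uniform integrability.

2020 *Mathematics Subject Classification:* 62H20, 62G05, 62G20.

## Introduction

When a response $Y$ follows several branches over a predictor $X$, its conditional mean may reveal little about the dependence. Holdovanskyi and Alieksieiev [8] address this with a latent branch label $Z$ and the coefficient

$$\eta^2_{\rm gen}=1-\frac{\mathbb E[\operatorname{Var}(Y\mid X,Z)]}{\operatorname{Var}(Y)}.$$

They estimate the numerator by fitting a Bayesian Gaussian mixture in each quantile bin of $X$ and averaging the within-component variances. Their main result [8, Theorem 6.1] says that the estimator is consistent if the fit in a single bin is consistent.

Their proof introduces an oracle estimator and bounds the error of the *worst* bin. That bound is taken from the theory of uniform consistency of estimators, and the argument is carried out for the cube-root schedule $K_N\asymp N^{1/3}$.

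For an average, it is enough to control a *typical* bin. We follow the bin containing the first observation. It shrinks to that observation, so the Lebesgue differentiation theorem identifies the limit of its target. The fitted variance is bounded in terms of the second moment of the data in the bin, so we may take expectations. This proves the theorem for all schedules with $K_N\to\infty$ and $K_N/N\to0$, with two moments of $Y$ in place of four.

The single-bin hypothesis remains an assumption, as in [8]. Its wording there refers to a "fixed bin" and has to be made precise, because the bins change with $N$. We fix the quantile level of the bin. If one instead freezes its endpoints, the hypothesis alone no longer implies the conclusion.

Earlier work is discussed in Section 1. Section 2 contains the whole proof, Section 3 gives the example with frozen endpoints, and Section 4 concludes.

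## 1 Related Works

DBCC extends the correlation ratio studied by Rényi [11]. An earlier determination-based coefficient appears in [1]. The mixture estimator and the theorem considered here are due to [8], and we know of no other proof of that theorem. Hsing and Carroll [9] analysed estimators of the expected conditional variance based on equal-count slices, under smoothness and tail conditions. Wang and Blei [14] studied consistency of variational Bayes for a fixed sampling law.

Our tools are familiar from nonparametric regression. Studying a local estimator at one random point is central to Stone [13], and Devroye [5] uses Lebesgue differentiation to avoid smoothness assumptions. Chatterjee [4] reduces a rank statistic by symmetry to one observation and its neighbour. The closest argument is that of Dombry, Modeste and Pic [6, Proposition 2], who combine convergence in probability with a moment bound to obtain mean convergence of local plug-in estimates. Their result concerns a fixed Wasserstein-continuous functional and does not apply directly to a variational fit. We use the same pattern, but none of these results is needed below.

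## 2 Asymptotic Theory

### 2.1 Setup and Assumptions

Let $(X_i,Y_i,Z_i)_{i\ge1}$ be independent copies of $(X,Y,Z)$, where $Z\in\{1,\dots,c\}$ is unobserved. Ties among the $X_i$ are broken at random.

We may take $X$ to be uniform on $(0,1)$. Indeed, let $F$ be its distribution function and let $W$ be an independent uniform variable. Then $U=F(X-)+W\,(F(X)-F(X-))$ is uniform and $X=F^{-1}(U)$ almost surely [12]. Replacing $X$ by $U$ preserves the ordering of the sample and the conditional law of $(Y,Z)$.

Write $K=K_N$ and $n=\lfloor N/K\rfloor$. The bins are

$$B_k=\big(X_{((k-1)n)},\,X_{(kn)}\big],\qquad k=1,\dots,K,$$

where the $X_{(i)}$ are the order statistics and $X_{(0)}=0$. Each bin holds $n$ observations, and fewer than $K$ observations are left over.

In a bin with responses $y_1,\dots,y_n$, the variational algorithm produces responsibilities $\gamma_{ij}\ge0$ with $\sum_{j=1}^{c_{\max}}\gamma_{ij}=1$, where $c_{\max}$ is fixed. Put $n_j=\sum_i\gamma_{ij}$. The standard conjugate update [2, Section 10.2] gives the variances

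$$\widehat\sigma_j^2=\frac{\psi+\min_{m}\big\{\sum_i\gamma_{ij}(y_i-m)^2+\beta(m-m_0)^2\big\}}{\nu+n_j}.\tag{1}$$

The weights are $\widehat\pi_j=(\alpha+n_j)/(c_{\max}\alpha+n)$ under a Dirichlet prior. Under the Dirichlet-process prior [3, 10] used in [8], they are

$$\widehat\pi_j\propto w_j=v_j\prod_{l<j}(1-v_l),\qquad v_j=\frac{1+n_j}{d_j},\qquad d_j=1+\alpha+\sum_{l\ge j}n_l.\tag{2}$$

Here $\alpha,\beta,\nu>0$ are constants. The prior location $m_0$ and scale $\psi\ge0$ are either constants or, as in `scikit-learn` [10], the sample mean and variance of the bin. The responsibilities may be any measurable functions of the sorted sample and of independent random seeds, so all initialisation and stopping rules are allowed.

Let $\widehat T_k=\sum_j\widehat\pi_j\widehat\sigma_j^2$ be the value obtained in bin $k$. The estimator is

$$\widehat\eta^2_{\rm gen}=1-\frac{A_N}{V_N},\qquad A_N=\frac nN\sum_{k=1}^K\widehat T_k,\qquad V_N=\frac1N\sum_{i=1}^N(Y_i-\bar Y)^2 .$$

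As in the proof of [8, Lemma 6.2], the target of the fit in an interval $B$ is the within-branch variance

$$T^*(B)=\sum_{z=1}^c\mathbb P(Z=z\mid X\in B)\operatorname{Var}(Y\mid X\in B,\,Z=z),$$

and we write $T_k^*=T^*(B_k)$. Let $t(x)$ be the same expression with $X=x$ in place of $X\in B$. Then

$$A:=\mathbb E\,t(X)=\mathbb E[\operatorname{Var}(Y\mid X,Z)].$$

We keep the numbering of the assumptions in [8].

**(A1)** *Moments.* $0<\operatorname{Var}(Y)<\infty$.

**(A2)** *Bin schedule.* $K\to\infty$ and $K/N\to0$.

**(A5)** *Consistency in a single bin.* For almost every fixed level $u\in(0,1)$, the bin $k=\lceil uK\rceil$ satisfies $\widehat T_k-T_k^*\xrightarrow{p}0$.

The remaining hypotheses of [8] are a fourth moment in (A1), identifiability (A3), and the Gaussian mixture representation (A4). We do not use them.

**Remark 2.1.** The proof of [8, Lemma 6.2] first applies (A5) to each of the bins $B_k$. It then invokes a further uniform result to obtain $\max_k|\widehat T_k-T_k^*|\xrightarrow{p}0$. That statement implies our (A5), which asks for no rate and no uniformity in $u$.

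### 2.2 Two Facts about One Bin

**Lemma 2.1.** *There is a constant $C$, depending only on $c_{\max}$ and the prior constants, such that for all $n\ge2$, all data and all responsibilities,*

$$\sum_j\widehat\pi_j\widehat\sigma_j^2\le\frac1n\sum_{i=1}^nC(1+y_i^2).$$

*Proof.* In (2) we have $1-v_j=(d_{j+1}-1)/d_j$. Telescoping gives $w_j\le(1+n_j)/d_1$ and

$$\sum_jw_j=1-\prod_j(1-v_j)\ge1-\frac{\alpha}{d_1}=\frac{1+n}{d_1}.$$

Under either prior, therefore, $\widehat\pi_j\le C_0(\nu+n_j)/n$ with $C_0=\max\{1,(1+\alpha)/\nu\}$. Taking $m=m_0$ in (1) and summing over $j$ yields

$$\sum_j\widehat\pi_j\widehat\sigma_j^2\le\frac{C_0}{n}\Big(c_{\max}\psi+\sum_i(y_i-m_0)^2\Big).$$

Each of $\psi$ and $m_0^2$ is either constant or at most $2n^{-1}\sum_iy_i^2$, and the bound follows. □

**Lemma 2.2.** *Under* (A1), *for almost every $x$ we have $T^*(B)\to t(x)$ as the length $|B|$ of an interval $B\ni x$ tends to zero.*

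*Proof.* For $r=0,1,2$, let $m_{r,z}(x)=\mathbb E[Y^r\mathbf 1\{Z=z\}\mid X=x]$, and let $m_{r,z}(B)$ be its average over $B$. With the convention $0/0=0$,

$$T^*(B)=\sum_{z=1}^c\Big(m_{2,z}(B)-\frac{m_{1,z}(B)^2}{m_{0,z}(B)}\Big),$$

and $t(x)$ is given by the same formula at $x$. The Lebesgue differentiation theorem [7, Theorem 3.21] says that, for almost every $x$, the averages of an integrable function over intervals $B\ni x$ converge to its value at $x$ as $|B|\to0$. Apply it to the finitely many functions $m_{r,z}$. If $m_{0,z}(x)>0$, the $z$th term converges by continuity. Otherwise it lies between $0$ and $m_{2,z}(B)$, which tends to $m_{2,z}(x)=0$. □

### 2.3 Consistency

**Theorem 2.1.** *Under* (A1), (A2) *and* (A5), *$\mathbb E|A_N-A|\to0$ and $\widehat\eta^2_{\rm gen}\xrightarrow{p}\eta^2_{\rm gen}$ as $N\to\infty$.*

*Proof.* Let $J$ be the index of the bin containing $X_1$. If $X_1$ is left over, put $J=0$, and set $\widehat T_0=T_0^*=0$. Let $\mathcal G$ be the σ-field generated by the sorted sample and the seeds. The rank of $X_1$ is uniform and independent of $\mathcal G$. Hence $\mathbb P(J=k\mid\mathcal G)=n/N\le1/K$ for $1\le k\le K$, and

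$$A_N-\frac1N\sum_{i=1}^Nt(X_i)=\mathbb E\big[\widehat T_J-t(X_1)\,\big|\,\mathcal G\big].\tag{3}$$

*Convergence in probability.* For $\varepsilon>0$, (A5) and bounded convergence give

$$\mathbb P\big(|\widehat T_J-T_J^*|>\varepsilon\big)\le\int_0^1\mathbb P\big(|\widehat T_{\lceil uK\rceil}-T^*_{\lceil uK\rceil}|>\varepsilon\big)\,du\longrightarrow0 .$$

Every bin has empirical mass at most $1/K$, so $\max_k|B_k|\to0$ almost surely by the Glivenko–Cantelli theorem. Moreover, $X_1\in B_J$ unless $J=0$, and $\mathbb P(J=0)<K/N\to0$. Lemma 2.2 now gives $T_J^*\xrightarrow{p}t(X_1)$. Thus $\widehat T_J\xrightarrow{p}t(X_1)$.

*Uniform integrability.* For $M>0$, Lemma 2.1 and convexity of the positive part give

$$\mathbb E(\widehat T_J-M)_+=\mathbb E\,\frac nN\sum_{k=1}^K(\widehat T_k-M)_+\le\mathbb E\big(C(1+Y^2)-M\big)_+ .\tag{4}$$

The right side does not depend on $N$ and tends to zero as $M\to\infty$. So the nonnegative variables $\widehat T_J$ are uniformly integrable, and $\widehat T_J\to t(X_1)$ in $L^1$.

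By (3) and the $L^1$ law of large numbers, $A_N\to A$ in $L^1$. Since $V_N\xrightarrow{p}\operatorname{Var}(Y)>0$, the theorem follows. □

**Remark 2.2.** For a misspecified model, (A4) of [8] defines the estimand through the Kullback–Leibler projection of $p(y\mid x)$ onto the mixture family. This case is included. Let $\pi_j(x),\mu_j(x),\sigma_j^2(x)$ be the projected parameters, and draw $Z$ given $(X,Y)$ from the responsibilities of that mixture. An EM step cannot improve a maximiser of the expected log-likelihood, so the projected parameters solve their own M-step:

$$\pi_j(x)=\mathbb P(Z=j\mid X=x),\qquad \sigma_j^2(x)=\operatorname{Var}(Y\mid X=x,Z=j)\quad\text{if }\pi_j(x)>0.$$

Hence $t(x)=\sum_j\pi_j(x)\sigma_j^2(x)$. Theorem 2.1, with (A5) for this $Z$, gives convergence to the projected estimand.

## 3 The Meaning of a Fixed Bin

The single-bin assumption of [8] could also be read as follows.

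**(A5′)** For each nonrandom interval $B\subset(0,1)$ of positive length, the fit computed from $n$ independent draws of $Y$ given $X\in B$ converges in probability to $T^*(B)$.

This condition says nothing about the behaviour of the fit along shrinking intervals, and it cannot replace (A5).

**Proposition 3.1.** *Let $X$ be uniform on $(0,1)$, let $Z\equiv1$, and let $Y=X+\xi$ with $\xi$ an independent standard normal variable. Take $K=\lceil N^{1/3}\rceil$, so that* (A1)–(A4) *of* [8] *hold. There is a rule for choosing the responsibilities under which* (A5′) *holds but $\widehat\eta^2_{\rm gen}$ is inconsistent.*

*Proof.* Take $c_{\max}=2$, Dirichlet weights and constant prior parameters. Let $s^2=n^{-1}\sum_i(y_i-\bar y)^2$. If $s^2>1+n^{-1/3}$, assign all observations to the first component. Otherwise divide them between the two components by the sign of $y_i-\bar y$.

On a nonrandom interval $B$ we have $s^2\xrightarrow{p}1+|B|^2/12=T^*(B)>1$. The first case therefore occurs with probability tending to one, and the fit equals $s^2+o_p(1)$. This proves (A5′).

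Now consider the bin $B_J$, conditionally on $J\ne0$. Its expected length is $n/(N+1)\le1/K\le n^{-1/2}$, and its noise variables $\xi_i$ are independent standard normals. Hence

$$\max_i|y_i-\bar y-\xi_i|\le|B_J|+|\bar\xi|=O_p(n^{-1/2}).$$

It follows that $s^2=1+O_p(n^{-1/2})$, so the second case occurs with probability tending to one. By the law of large numbers, each component has limiting weight $1/2$ and limiting variance $\operatorname{Var}|\xi|=1-2/\pi$. Thus $\widehat T_J\to1-2/\pi$ in probability, and also in $L^1$ by (4), which does not use (A5). Consequently $A_N=\mathbb E[\widehat T_J\mid\mathcal G]\to1-2/\pi$ in $L^1$, whereas $A=1$. □

**Remark 3.1.** This rule is artificial and is not claimed to maximise the variational objective. It shows that a proof starting from (A5′) must use some further property of the fitting algorithm. In [8], that role is played by the uniform bound recalled in Remark 2.1.

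## 4 Conclusions and Future Work

If the mixture fit is consistent in the bin at almost every quantile level, then the DBCC estimator is consistent whenever $0<\operatorname{Var}(Y)<\infty$, $K_N\to\infty$ and $K_N/N\to0$. The square-root schedule used in the experiments of [8] is included. The proof rests on identity (3), Lebesgue differentiation and a second-moment bound.

We have not verified (A5) for a particular variational optimiser, and we claim no rate of convergence. Conditions on the model and the algorithm that guarantee (A5) are a natural subject for further work.

## References

[1] Berko A., Alieksieiev V., Holdovanskyi V. *Determination-based correlation coefficient*. CEUR Workshop Proc. 2024, **3711**, paper 12.

[2] Bishop C.M. Pattern recognition and machine learning. Springer, New York, 2006.

[3] Blei D.M., Jordan M.I. *Variational inference for Dirichlet process mixtures*. Bayesian Anal. 2006, **1** (1), 121–143.

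[4] Chatterjee S. *A new coefficient of correlation*. J. Amer. Statist. Assoc. 2021, **116** (536), 2009–2022.

[5] Devroye L. *On the almost everywhere convergence of nonparametric regression function estimates*. Ann. Statist. 1981, **9** (6), 1310–1319.

[6] Dombry C., Modeste T., Pic R. *Stone's theorem for distributional regression in Wasserstein distance*. arXiv:2302.00975, 2023.

[7] Folland G.B. Real analysis: modern techniques and their applications, 2nd ed. Wiley, New York, 1999.

[8] Holdovanskyi V., Alieksieiev V. *A determination-based correlation coefficient for multivalued dependencies via Bayesian mixture models*. Bukovinian Math. J. 2026, **14** (2), 37–54. doi:10.31861/bmj2026.02.04

[9] Hsing T., Carroll R.J. *An asymptotic theory for sliced inverse regression*. Ann. Statist. 1992, **20** (2), 1040–1061.

[10] Pedregosa F. et al. *Scikit-learn: machine learning in Python*. J. Mach. Learn. Res. 2011, **12**, 2825–2830.

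[11] Rényi A. *On measures of dependence*. Acta Math. Acad. Sci. Hungar. 1959, **10** (3–4), 441–451.

[12] Rüschendorf L. *On the distributional transform, Sklar's theorem, and the empirical copula process*. J. Statist. Plann. Inference 2009, **139** (11), 3921–3927.

[13] Stone C.J. *Consistent nonparametric regression*. Ann. Statist. 1977, **5** (4), 595–620.

[14] Wang Y., Blei D.M. *Frequentist consistency of variational Bayes*. J. Amer. Statist. Assoc. 2019, **114** (527), 1147–1161.
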